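# Constrained Monotonic Neural Networks: Universal Approximation from a Single Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Sartor, Sinigaglia and Susto (2025) showed that MLPs with non-negative weights and three hidden layers can fit any finite monotone data set, provided that their monotone activations saturate on alternating sides. We give a simpler proof, made of one two-line lemma, one explicit formula and one limit. The idea is to rescale a saturating activation into a barrier, which is tiny on one side and huge on the other, so that the first two layers need only crude inequalities. The activations may be unbounded, discontinuous and different in each layer. As in the original proof, the data are fitted to arbitrary precision. We also show that the fit can be made exact for ReLU and for all strictly monotone data, and that it cannot be exact in general.

## 1. Introduction

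Many applications need a model whose output cannot decrease when an input increases. An MLP has this property by construction if its weights are non-negative and its activations are non-decreasing. The constraint can cost expressivity: with ReLU in every layer, the network computes only convex functions.

Sartor et al. (2025, Theorem 3.5) showed that nothing is lost if three hidden layers saturate on alternating sides. Their argument separates each pair of data points by a hyperplane and builds two successive families of intersections. It sends the weights of each hidden layer to infinity, and is then repeated for the opposite alternation.

The aim of this work is a proof that can be checked at a glance. Our contributions are the following.

1. We write the whole network as one formula and verify it directly. The proof needs no pairwise separating hyperplanes, no ordering of the points, no iterated limits and no second construction (Section 3).
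2. We clarify in what sense the network interpolates, by giving two general conditions for exact equality and a counterexample outside them (Section 4). The main proof does not depend on this part.

## 2. Related work

### 2.1 Bounded activations

Daniels and Velikova (2010) proved universality of constrained MLPs with a depth that grows with the input dimension. Mikulincer and Reichman (2022) showed that three hidden layers suffice for the threshold activation. Weissteiner et al. (2022) gave a related construction on the Boolean cube with the bounded ReLU.

The network of Mikulincer and Reichman compares coordinates, detects orthants, merges them into level sets and ends with a telescoping sum. We take this layout from them. Their verification relies on every hidden unit being exactly 0 or 1, so it does not cover the activations considered here.

### 2.2 One-sided saturating activations

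Runje and Shankaranarayana (2023) combine a convex activation with its point reflection and a bounded activation. Sartor et al. (2025) removed the need for the bounded one. Their main proof and the variant in their Appendix A.9 are the only earlier proofs of the theorem that we know of. The use of point reflections and the normalization of saturation values to zero also appear in their paper.

Sharpening an activation by rescaling is a standard device. For instance, Monico (2024, Lemma 3.1) uses it to bring a sigmoid close to 0 and 1 in unconstrained networks. Encoding a constraint by the values $0$ and $+\infty$ is equally standard in optimization (Rockafellar, 1970). Our observation is that one-sided saturation is just what this second encoding requires, and that with it the layout above works for all the activations at once.

## 3. Monotone MLP

For $x,p\in\mathbb R^d$, write $x\le p$ if $x_k\le p_k$ for every coordinate $k$. A real function $f$ on $X\subseteq\mathbb R^d$ is *monotone* if $x\le p$ implies $f(x)\le f(p)$.

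A *constrained MLP* with activations $\sigma_1,\sigma_2,\sigma_3$ is a map

$$g=l_4\circ\sigma_3\circ l_3\circ\sigma_2\circ l_2\circ\sigma_1\circ l_1:\mathbb R^d\to\mathbb R,$$

where the activations act coordinatewise and each $l_j$ is affine, with non-negative weights and arbitrary biases.

### 3.1 Universal approximation theorem

**Definition 3.1.** Among the non-constant, non-decreasing functions $\sigma:\mathbb R\to\mathbb R$, let $\mathcal S^-$ be those with a finite limit $\sigma(-\infty)$, and $\mathcal S^+$ those with a finite limit $\sigma(+\infty)$. The *point reflection* $\sigma'(t)=-\sigma(-t)$ exchanges the two classes.

Constant activations are tacitly excluded in the original as well, since they make the network constant.

**Theorem 3.2** (Sartor et al., 2025). *Let $X\subset\mathbb R^d$ consist of $n$ points and let $f:X\to\mathbb R$ be monotone. Suppose that*

$$(\sigma_1,\sigma_2,\sigma_3)\in\mathcal S^-\times\mathcal S^+\times\mathcal S^-\qquad\text{or}\qquad(\sigma_1,\sigma_2,\sigma_3)\in\mathcal S^+\times\mathcal S^-\times\mathcal S^+ .$$

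*Then there are constrained MLPs $g_\varepsilon$ with these activations, of hidden widths at most $nd$, $n$ and $n$, such that $g_\varepsilon(x)\to f(x)$ for every $x\in X$ as $\varepsilon\downarrow0$.*

Sartor et al. call this interpolation. Their equality $g(x)=f(x)$ is likewise reached in a limit of growing weights. Section 4 shows that under these hypotheses the limit cannot be removed.

The only tool we need is the following.

**Lemma 3.3** (Barrier). *Let $\sigma\in\mathcal S^-$ with $\sigma(-\infty)=0$, and let $\varepsilon>0$. There are $a\in\mathbb R$ and $c,s>0$ such that the non-negative function $\varphi(t)=c\,\sigma(a+st)$ satisfies*

$$\varphi(t)\le\varepsilon\ \text{ for } t\le0,\qquad\qquad \varphi(t)\ge1/\varepsilon\ \text{ for } t\ge\varepsilon .$$

*Proof.* Pick $r$ with $\sigma(r)>0$, and then $a<r$ with $\sigma(a)\le\varepsilon^2\sigma(r)$. For $s=(r-a)/\varepsilon$ and $c=1/(\varepsilon\sigma(r))$, the non-decreasing function $\varphi$ has $\varphi(0)\le\varepsilon$ and $\varphi(\varepsilon)=1/\varepsilon$. ∎

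*Proof of Theorem 3.2.* Reflecting all activations and negating all biases turns a network $g(x)$ into $-g(-x)$. Since $-f(-x)$ is monotone on $-X$, it suffices to treat the first alternation. A constant added to an activation can be absorbed in the next bias, so we may assume $\sigma_1(-\infty)=\sigma_2(+\infty)=\sigma_3(-\infty)=0$.

Fix a continuity point $b$ of $\sigma_3$ with $\sigma_3(b)>0$. One exists because $\sigma_3$ is positive on a half-line and, being monotone, has at most countably many discontinuities. Let $y_0<\dots<y_m$ be the distinct values of $f$, and let $\varphi$ and $\psi$ be the barriers of $\sigma_1$ and $\sigma_2'$ for the parameter $\varepsilon$. Define

$$
\boxed{\;
\begin{aligned}
g_\varepsilon(x)&=y_0+\sum_{i=1}^m\frac{y_i-y_{i-1}}{\sigma_3(b)}\;\sigma_3\Big(b-\sum_{p\in X:\ f(p)<y_i}B_p(x)\Big),\\
B_p(x)&=\psi\Big(1-\sum_{k=1}^d\varphi(x_k-p_k)\Big).
\end{aligned}\;}
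\tag{1}
$$

The two minus signs around $\psi$ cancel: if $\psi(t)=c\,\sigma_2'(a+st)$, then $-\psi(1-u)=c\,\sigma_2(su-a-s)$. Hence (1) is a constrained MLP, with hidden layers indexed by $(p,k)$, by $p$ and by $i$.

Let $\varepsilon$ be at most $1/(d+1)$ and at most every positive difference between corresponding coordinates of points of $X$. Fix $x\in X$.

**Layers 1 and 2.** If $x\le p$, the argument of $\psi$ is at least $1-d\varepsilon\ge\varepsilon$. Otherwise $x_k-p_k\ge\varepsilon$ for some $k$, and the argument is at most $1-1/\varepsilon\le0$. Therefore

$$B_p(x)\ge1/\varepsilon\ \text{ if } x\le p,\qquad\qquad 0\le B_p(x)\le\varepsilon\ \text{ otherwise.}\tag{2}$$

**Layer 3.** If $f(x)<y_i$, the sum over $p$ includes $p=x$, so it is at least $1/\varepsilon$ and the $i$-th unit tends to $\sigma_3(-\infty)=0$. If $f(x)\ge y_i$, then by monotonicity no $p$ in the sum satisfies $x\le p$. The sum then lies in $[0,n\varepsilon]$, and the unit tends to $\sigma_3(b)$.

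**Layer 4.** Consequently,

$$g_\varepsilon(x)\;\longrightarrow\;y_0+\sum_{i\ge1:\ y_i\le f(x)}(y_i-y_{i-1})=f(x).\qquad∎$$

**Remark 3.4.** Uniform approximation of a continuous monotone $f$ on $[0,1]^d$ follows by the grid argument of Mikulincer and Reichman (2022). Take a grid on whose cells $f$ varies by at most $\eta$, and fit its vertices within $\eta$. On each cell, both $f$ and the network lie between their values at the lowest and highest corners. They therefore differ by at most $2\eta$.

### 3.2 Comparison with the known proofs

| Proof | Activations | Lemmas | First layer | Limits | Opposite alternation |
|---|---|---|---|---|---|
| Mikulincer and Reichman | threshold only | 2, plus a corollary | coordinates | none | not applicable |
| Sartor et al., main proof | general | 2 | a hyperplane per pair | layer by layer | second proof |
| Sartor et al., Appendix A.9 | general | 3 | a hyperplane per pair | layer by layer | by analogy |
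| This work | general | 1, about a scalar function | coordinates | one | symmetry |

Two delicate steps of the original argument disappear.

The first is the order of limits. The original intersection lemma multiplies inputs that are only approximately zero by a weight tending to infinity, so the limits of successive layers must be nested correctly. In Lemma 3.3 the amplification $c$ is part of the barrier, and the point $a$ is placed far enough in the tail to compensate for it. One parameter then serves the whole network, however slowly the activations saturate.

The second is the handling of ties. Both earlier papers sort the points by value, and points of equal value must then be ordered compatibly with $\le$. Formula (1) uses only the sets $\{p:f(p)<y_i\}$, so ties play no role.

## 4. Addressing exact interpolation

We now ask when a network with finite weights equals $f$ on $X$. Call $f$ *strictly monotone* if $x\le p$ and $x\ne p$ imply $f(x)<f(p)$. Monotone data with distinct values are an example.

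**Proposition 4.1.** *In the setting of Theorem 3.2, some constrained MLP equals $f$ on $X$ in each of the following cases.*

*(a) $\sigma_2$ and $\sigma_3$ attain their limits on the sides prescribed by the alternation. The widths are then as in the theorem.*

*(b) $f$ is strictly monotone. Here larger widths are allowed.*

*Proof.* (a) Normalize as above. When constructing $\psi$, choose $a$ with $\sigma_2'(a)=0$. The second case of (2) becomes $B_p(x)=0$. Moreover, $\sigma_3(b-1/\varepsilon)=0$ for small $\varepsilon$. Every third-layer unit then equals its limit on $X$, so $g_\varepsilon=f$ there.

(b) Let $C\subseteq\mathbb R^n$ be the set of error vectors $(g(x)-f(x))_{x\in X}$ of constrained MLPs $g$. It is convex, because two networks can be placed side by side and their outputs combined with non-negative weights.

For small $\delta>0$, the function $f+\delta\tau$ is monotone for every $\tau\in\{-1,1\}^X$. Fitting it with error less than $\delta$, by Theorem 3.2, gives a point of $C$ with sign pattern $\tau$. Thus $C$ meets every open orthant.

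Take two points of $C$ whose signs differ only in the last coordinate. The segment between them contains a point with last coordinate zero and all other signs unchanged. Hence the slice of $C$ where the last coordinate vanishes is a convex set meeting every open orthant of $\mathbb R^{n-1}$. After $n$ such steps we obtain $0\in C$. ∎

Case (a) covers ReLU alternated with its reflection. It also covers the threshold activation, and so recovers the four-layer interpolation theorem of Mikulincer and Reichman. The argument for (b) is an instance of the standard fact that a convex set in $\mathbb R^n$ has the same interior as its closure (Rockafellar, 1970, Section 6).

Some additional condition is necessary.

**Proposition 4.2.** *If all three activations are strictly increasing, no constrained MLP on $\mathbb R$ takes the values $0,0,1$ at the points $0,1,2$.*

*Proof.* By induction over the layers, every unit is either constant or strictly increasing in the input, and so is the output. ∎

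Softplus alternated with its reflection satisfies the hypotheses of both Theorem 3.2 and Proposition 4.2. Arbitrary precision is therefore the strongest conclusion available for all admissible activations and data.

## 5. Conclusions and future works

A saturating activation can be rescaled into a barrier, and two layers of barriers decide whether a data point lies below a given level of $f$. This reduces the theorem of Sartor et al. to evaluating formula (1), with no extra assumption on the activations or the data. It remains to characterize the triples of activations that interpolate every monotone data set exactly. Propositions 4.1(a) and 4.2 give a sufficient condition and an obstruction.
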